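\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\goal}{\operatorname{Goal}}
\newcommand{\qacc}{q_{\mathrm{acc}}}
\newcommand{\xin}{x_{\mathrm{in}}}
\newcommand{\up}{\mathrm{up}}
\newcommand{\down}{\mathrm{down}}
\newcommand{\Os}{O^{*}}

\title{PSPACE-Hardness of the Joint Spectral Radius in Dimension Two\\ and of Minimal Witnesses for Succinct Periodic Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint spectral radius of a finite set of matrices is the largest exponential growth rate of their products.
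It is NP-hard to approximate when the dimension is part of the input, but the known hardness proofs do not reach dimension two.
This paper shows that approximating the joint spectral radius of rational $2\times2$ matrices, with the accuracy given in binary, is PSPACE-complete.
Hardness holds already for a \emph{fixed number} of matrices with \emph{positive} entries.
In particular, deciding the stability of a discrete-time switched linear system in the plane is PSPACE-hard.
The starting point is the rotation argument that Jantsch, Piribauer and Baier used to prove NP-hardness of their matrix-pair chain problem.
The reduction passes through \emph{quadratic walks}, in which a single real number is repeatedly shifted and rewarded by concave parabolas.
Optimal walks with a fixed number of moves are shown to simulate space-bounded computations.
The construction also shows that finding minimal witnessing subsystems is PSPACE-hard for Markov chains that consist of $N$ copies of one block, with $N$ in binary.
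This holds even if the graph of the block is fixed and the chain has directed path-partition width at most four.
\end{abstract}

\section{Introduction}

Many questions in verification and control ask for the best order in which to multiply matrices from a finite set $\Sigma$.
For long products the answer is governed by the \emph{joint spectral radius} $\rho(\Sigma)$ of Rota and Strang~\cite{RS60}.
For example, the switched linear system $v_{t+1}=v_tA_t$ converges to zero for all initial vectors and all choices $A_t\in\Sigma$ if and only if $\rho(\Sigma)<1$ (see~\cite{Jungers09}).
The system is then called \emph{stable}.

In probabilistic model checking, such products arise in the search for small \emph{witnessing subsystems}, which are parts of a Markov chain that reach a goal with sufficiently high probability~\cite{FJB20}.
If the chain is a sequence of narrow blocks, then selecting states in a block amounts to selecting a small matrix.
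Jantsch, Piribauer and Baier~\cite{JPB21} asked whether this structure makes minimal witnesses easy to find.
They isolated the \emph{matrix-pair chain problem}, in which one of two given matrices is chosen at each position of a product.
They proved it NP-complete for $2\times2$ matrices and for nonnegative $3\times3$ matrices, and deduced that the witness problem is NP-hard at directed path-partition width six.
Their hard instances have new numbers at every position.
The protocol in their experiments is far more regular: it repeats the same procedure for each of $N$ chunks of a file.
One may therefore hope that optimal products become tractable when the dimension is as small as possible \emph{and} the same few matrices are available at every step.

This case is also left open by the literature on the joint spectral radius.
Tsitsiklis and Blondel~\cite{TB97} proved that approximation is NP-hard in unbounded dimension.
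The question whether $\rho(\Sigma)\le1$ is undecidable~\cite{BT00}, also in a sufficiently large fixed dimension~\cite{BC03}.
These undecidability proofs rest on probabilistic automata, for which the constructions of Rote~\cite{Rote24} need six or seven states.
On the positive side, in fixed dimension Protasov's algorithm~\cite{Protasov96} reaches accuracy $\delta$ with a number of operations polynomial in $1/\delta$.
Whether a polynomial in $\log(1/\delta)$ is possible for $2\times2$ matrices is not answered by these results.

A good deal is known about the structure of the planar case.
Optimal products need not be periodic~\cite{BM02,HMST11}, and the standard classes of Lyapunov functions admit no uniform size bound~\cite{AJ16}.
On the other hand, there are strong rigidity results~\cite{BR16,Morris23}, and for several classes of $2\times2$ matrices a convex-hull algorithm finds optimal products in time polynomial in their length~\cite{WH20}.
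Mortality of $2\times2$ integer matrices is NP-hard~\cite{BHP12}, but this concerns the smallest growth rate and uses singular matrices and cancellation.
We are not aware of any previous hardness result, even NP-hardness, for the joint spectral radius in dimension two.

\medskip
\noindent\textbf{Contributions.}
Below, $m$ is an absolute constant which we do not try to optimise. All numbers, including the accuracy, are encoded in binary.
\begin{itemize}
\item We introduce \emph{quadratic walks} on the real line and show that optimising them over a given horizon is PSPACE-hard with $m$ moves (Section~\ref{sec:walks}).

\item The main result is that approximating the joint spectral radius of rational $2\times2$ matrices is PSPACE-complete, and remains so for at most $m$ positive matrices (Sections~\ref{sec:jsr} and~\ref{sec:upper}).
Hence deciding stability in the plane is PSPACE-hard.
Approximating the lower spectral radius of positive $2\times2$ matrices is PSPACE-complete as well.
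An intermediate step shows that the long-run average value of a blind Markov decision process with two states and $m$ actions is PSPACE-hard to approximate.

\item The witness problem is PSPACE-hard for Markov chains given by one block and a binary repetition count, and its approximate version is PSPACE-complete (Sections~\ref{sec:witness} and~\ref{sec:upper}).
Hardness holds for a fixed block graph and directed path-partition width at most four.
\end{itemize}

\section{Preliminaries}

\noindent\textbf{Matrix products.}
We write $[m]=\{1,\dots,m\}$.
Given matrices $A_1,\dots,A_m$ and a word $\sigma\in[m]^k$, let $A_\sigma=A_{\sigma_1}\cdots A_{\sigma_k}$.
The \emph{joint} and the \emph{lower spectral radius} of $\Sigma=\{A_1,\dots,A_m\}$ are
\[
\rho(\Sigma)=\lim_{k\to\infty}\ \max_{\sigma\in[m]^k}\|A_\sigma\|^{1/k}
\qquad\text{and}\qquad
\check\rho(\Sigma)=\lim_{k\to\infty}\ \min_{\sigma\in[m]^k}\|A_\sigma\|^{1/k}.
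\]
Both limits exist and are independent of the norm.
We use the Euclidean operator norm, for which $\max_{\sigma\in[m]^k}\|A_\sigma\|\ge\rho(\Sigma)^k$ holds for all $k$.
A matrix is \emph{positive} if all its entries are positive.
The all-ones column vector is denoted by $\one$, and we put
\[
\iota=(1/2,\,1/2),\qquad X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
\]

\noindent\textbf{Gap problems.}
The \emph{gap problem} for a real quantity $v$ takes as input a description of $v$ and rationals $\lambda$ and $\delta\in(0,1)$ in binary.
It asks to distinguish $v\ge\lambda+\delta$ from $v\le\lambda-\delta$, under the promise that one of the two holds.
For $\rho$ and $\check\rho$ we fix $\lambda=1$, as the matrices can be rescaled.
A gap problem is PSPACE-hard if every language in PSPACE reduces in polynomial time to instances that satisfy the promise.
This implies hardness of the exact threshold problem, with strict or weak inequality.
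Conversely, a polynomial-space algorithm for the gap problem approximates $v$ in polynomial space by binary search.

\medskip
\noindent\textbf{Witnessing subsystems.}
We follow~\cite{JPB21}.
A \emph{discrete-time Markov chain} (DTMC) has finitely many states, a rational substochastic transition matrix, an initial distribution and, in this paper, a single trap state $\goal$.
The subsystem \emph{induced} by a set of states is obtained by deleting all other states; probability that enters a deleted state is lost.
Deleting transitions as well cannot increase the probability of reaching $\goal$, so we consider only induced subsystems.
The \emph{witness problem} asks whether a subsystem with at most $k$ states reaches $\goal$ with probability at least $\lambda$.
A DTMC has \emph{directed path-partition width} at most $w$ if its states can be partitioned into sets of size at most $w$ whose quotient graph is a directed path.

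\medskip
\noindent\textbf{Queue machines.}
A \emph{queue machine} has a finite set of states $Q$, distinct states $q_0,\qacc\in Q$ and a function $\operatorname{step}:Q\times\{0,1\}\to Q\times\{0,1\}$.
Its input consists of $W=2^n$, with $n\ge1$, and an integer $0\le\xin<W$.
The \emph{run} starts in $(q_0,\xin)$ and proceeds by
\begin{equation}\label{eq:step}
(q,\,2u+b)\ \longrightarrow\ (q',\,u+cW/2)\qquad\text{where } b\in\{0,1\} \text{ and } \operatorname{step}(q,b)=(q',c).
\end{equation}
Thus the machine removes the lowest bit of an $n$-bit number and appends a new highest bit.
The following is a form of the standard simulation of Turing machines by queues.

\begin{lemma}\label{lem:queue}
There is a fixed queue machine for which it is PSPACE-hard to distinguish \emph{yes-instances}, whose run visits $(\qacc,0)$, from \emph{no-instances}, whose run never visits the state $\qacc$.
\end{lemma}

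\begin{proof}
By padding, some PSPACE-complete language is decided by a deterministic Turing machine that never leaves its input.
Let halting configurations repeat forever.
Write each configuration as a word of the same length $p$ that starts with $\#\#\#$, and let $a_0a_1a_2\dots$ be the concatenation of the successive configurations.
There is a fixed function $\Phi$ with $a_{t+p}=\Phi(a_{t-1},a_t,a_{t+1})$ for all $t\ge1$.

Encode the letters by bit strings of equal length.
The queue machine keeps $a_{t-1},a_t,a_{t+1}$ in its state and $a_{t+2}\dots a_{t+p-1}$ in its queue, starting with $t=1$.
It reads $a_{t+2}$ bit by bit while writing $a_{t+p}$.
On reading a letter that contains the accepting state it enters $\qacc$, where it stays and writes zeros.
\end{proof}

We fix this machine and an instance $(W,\xin)$ for Sections~\ref{sec:walks}--\ref{sec:witness}, and set $m=10|Q|+2$.
The reductions are arranged as follows:
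\[
\text{queue machine}\ \to\ \text{quadratic walks}\ \to\ \text{linear rewards}\ \to\ \text{positive matrices}\ \to\ \text{witnesses}.
\]

\section{Quadratic walks}\label{sec:walks}

In the reduction of~\cite{JPB21}, rotations add numbers to the angle of a vector, and a single projection at the end tests whether the sum is zero.
A projection forgets the angle.
We will replace it by a slight compression towards a chosen direction.
This shortens the vector by an amount that is roughly quadratic in its deviation from that direction, and it leaves the angle almost unchanged.
Such a test can be repeated many times.
The next definition is an idealised form of this process.

\begin{definition}[Quadratic walk]
A \emph{move} $i$ consists of a \emph{shift} $s_i$ and a \emph{reward function}
\[r_i(x)=g_i-w_i(x-z_i)^2,\]
where $s_i,g_i,w_i,z_i\in\mathbb Q$ and $w_i>0$.
A word $\sigma$ of $K$ moves and a start $x_0\in\mathbb R$ define the \emph{walk} $x_t=x_{t-1}+s_{\sigma_t}$, whose reward is $r_\sigma(x_0)=\sum_{t=1}^K r_{\sigma_t}(x_{t-1})$.
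The walk is \emph{closed} if $x_K=x_0$.
\end{definition}

Fearnley and Jurdzi\'nski~\cite{FJ15} proved PSPACE-hardness of reachability for automata with one bounded counter.
Their model has inequality tests, whereas in a quadratic walk every move is always allowed.
We instead use the rewards to enforce the rule~\eqref{eq:step}, which is an arithmetic rule in the style of Conway~\cite{Conway72}.

\subsection{Structure of the reduction}

The main task is to divide by two, although moves can only add constants.
We use the identity
\begin{equation}\label{eq:halving}
2\xi^2-4u^2-4(\xi-u)^2=-2(\xi-2u)^2 .
\end{equation}
Suppose that a walk goes from $\xi$ to $\xi-u$ and collects the left-hand side as its reward.
Then it loses nothing exactly if $u=\xi/2$.
The first and the last term depend only on the position before and after the subtraction.
To charge the middle term, we subtract $u$ in two phases.
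The walk first adds a large number $S$ a total of $u$ times, so that its position is about $Su$ and reveals $u$.
It then subtracts $S+1$ until the position is small again.

For now, let the moves be the edges of a finite graph, which walks have to follow.
Put
\[
T=|Q|\,W(W+3)+1,\qquad \tau=\frac1{8T},\qquad S=\frac{440\,W^3}{\tau},\qquad K=1000\,TW^2 .
\]
The vertices are the elements of $Q$, called \emph{main} vertices, and two vertices $\up_{q,b}$ and $\down_{q,b}$ for each $(q,b)\in Q\times\{0,1\}$.
For each such pair, with $\operatorname{step}(q,b)=(q',c)$, there are five edges as in the upper part of Table~\ref{tab:edges}.
Together with the last two edges this gives $m$ edges.

\begin{table}[ht]
\centering
\caption{The edges. Rewards are evaluated at the position $x$ before the shift.}\label{tab:edges}
\medskip
\begin{tabular}{llll}
\toprule
name & edge & shift & reward\\
\midrule
enter & $q\to\up_{q,b}$ & $-b$ & $2(x-b)^2-3x^2$\\
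raise & $\up_{q,b}\to\up_{q,b}$ & $S$ & $-x^2/S^3$\\
pay & $\up_{q,b}\to\down_{q,b}$ & $0$ & $-4x^2/S^2$\\
lower & $\down_{q,b}\to\down_{q,b}$ & $-(S+1)$ & $-x^2/S^3$\\
leave & $\down_{q,b}\to q'$ & $cW/2$ & $3(x+cW/2)^2-4x^2$\\
\midrule
reset & $\qacc\to q_0$ & $\xin$ & $1/2+3(x+\xin)^2-5x^2$\\
idle & $\qacc\to\qacc$ & $0$ & $-x^2$\\
\bottomrule
\end{tabular}
\end{table}

All rewards are strictly concave.
Only three of them can be positive.
Writing $x'$ for the position after the shift, these are
\begin{equation}\label{eq:squares}
\begin{aligned}
\text{enter:}&\quad 6b^2-(x+2b)^2,\\
\text{leave:}&\quad 3c^2W^2-(x'-2cW)^2,\\
\text{reset:}&\quad \tfrac12+\tfrac{15}2\xin^2-2\bigl(x'-\tfrac52\xin\bigr)^2 .
\end{aligned}
\end{equation}
As $W\ge2$, every reward is at most $8W^2$.

\subsection{Enforcing the computation}

A \emph{segment} is the part of a walk between two consecutive visits to main vertices.
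It is a reset, an idle step, or a \emph{round}, which has the form
\[\text{enter},\ \ \text{raise}^u,\ \ \text{pay},\ \ \text{lower}^v,\ \ \text{leave}\qquad(u,v\ge0).\]
We use the potential $h(x)=3\min\{x^2,25W^2\}$.
The \emph{score} of a segment from position $x$ to position $x'$ is its reward plus $h(x)-h(x')$.

\begin{lemma}\label{lem:round}
Consider a segment from $x\in\mathbb R$ to $x'$.
\begin{enumerate}
\item If it is a round with parameters $b,c,u,v$ and its score exceeds $-1$, then $v=u$ and $x'=x-b-u+cW/2$, and the score is at most $\tau-2(x-b-2u)^2$.
\item If it is a round with $x=2u+b<W$ and $v=u$, then its score is at least $-\tau$.
\item If it is a reset and its score exceeds $-1$, then the score is at most $1/2-2x^2$. A reset from $x=0$ has score $1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $|x'|>5W$.
Then $h(x)\le h(x')$, so the score is at most the reward.
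By~\eqref{eq:squares}, the reward is at most $6-6W^2$ for a round and at most $8W^2-\frac{25}{2}W^2$ for a reset.
Both numbers are below $-1$.
Hence, for a round or reset whose score exceeds $-1$, we have $|x'|\le5W$ and $h(x')=3x'^2$.
Since $h(x)\le3x^2$, with equality at $x=0$, statement 3 follows.

For statement 1, put $\xi=x-b$, $\tilde u=u+\xi/S$ and $\eta=x'-cW/2$.
The pay edge has reward $-4\tilde u^2$, and $\eta$ is the position before the leave edge.
From~\eqref{eq:squares} and $0\le h\le75W^2$ we get
\[
(x+2b)^2+4\tilde u^2<78W^2+7\le81W^2 .
\]
It follows that $|\xi|\le11W$ and $u\le5W$. We also have $|\eta|\le6W$.
The shifts give
\[\eta=\xi-u+(S+1)(u-v),\]
and $S>22W$ forces $u=v$.
So $\eta=\xi-u$.
The loops have nonpositive reward, and $\tilde u^2\ge u^2-110W^2/S$.
Therefore the score is at most
\[
2\xi^2-4\tilde u^2-4\eta^2\ \le\ 2\xi^2-4u^2-4(\xi-u)^2+440W^2/S ,
\]
and~\eqref{eq:halving} gives the claim.

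In statement 2 we have $\xi=2u$ and $0\le x,x'<W$.
By~\eqref{eq:halving} the score equals $-4(\tilde u^2-u^2)$ plus the rewards of the loops.
As $\tilde u=u(1+2/S)$ and $u<W/2$, the first term is at least $-8W^2/S$.
There are at most $W$ loop steps, all at positions in $[0,SW]$, so they contribute at least $-W^3/S$.
The sum is at least $-\tau$.
\end{proof}

We now subtract a fee of $\tau$ from the reward of every edge and call the result the \emph{net reward}.
Scores continue to refer to the rewards in Table~\ref{tab:edges}.

\begin{lemma}\label{lem:graph}
For a yes-instance, some walk of length $K$ from $(\qacc,0)$ to $(\qacc,0)$ has net reward at least $1$.
For a no-instance, every walk of length $K$, from any vertex and any real position, has net reward at most $-1$.
\end{lemma}

\begin{proof}
For a yes-instance, start with a reset and follow the run of the machine, using the rounds of Lemma~\ref{lem:round}(2), until it first reaches $(\qacc,0)$.
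This takes at most $|Q|W$ rounds of at most $W+3$ edges each, so the resulting cycle has at most $T$ edges.
The potential cancels along the cycle, and its net reward is at least $1/2-2T\tau=1/4$.
Repeat the cycle as often as it fits into $K$ steps, which is at least five times, and finish with fewer than $T$ idle steps.
The net reward is at least $5/4-1/8$.

Now consider a no-instance and a walk of length $K$.
By Lemma~\ref{lem:round}, rounds have score at most $\tau$ and resets have score at most $1/2$. Idle steps have score at most $0$.
Call a round \emph{costly} if its score is at most $\tau-1/2$.
We claim that a costly round occurs between any reset of positive score and the next reset.

A reset of positive score starts at a position $e$ with $|e|<1/2$ and leads to $(q_0,\xin+e)$.
Suppose that the walk is at $(q,j+e)$, where $(q,j)$ lies on the run of the machine.
Then $q\ne\qacc$, so the next segment is a round.
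If this round is not costly, Lemma~\ref{lem:round}(1) gives $|j+e-b-2u|<1/2$.
As $j-b-2u$ is an integer, $j=2u+b$.
The round thus ends in $(q',j'+e)$, where $(q',j')$ is the next configuration of the run.
Without a costly round the walk therefore never returns to $\qacc$, which proves the claim.

There are at most $K/3$ rounds, so the scores of all complete segments sum to at most $1/2+\tau K/3$.
Their total reward exceeds this sum by at most $75W^2$.
The edges outside complete segments include at most one leave edge and one enter edge, and contribute at most $3W^2+6$.
The net reward is thus at most
\[
78W^2+\tfrac{13}{2}-\tfrac23\tau K\ \le\ 80W^2-\tfrac{250}{3}W^2\ \le\ -1 .\qedhere
\]
\end{proof}

\subsection{Removing the graph}

Since the rewards are strictly concave, the current vertex can be stored in the position.
Choose an integer $R$ such that the net reward of every edge is at most $-8W^2K-1$ whenever $|x|>R$.
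Choose an integer $D$ that exceeds $2R$ plus the largest absolute value of a shift.
Both can be computed in polynomial time.
Number the vertices $0,1,2,\dots$, giving $\qacc$ the number $0$.
An edge from vertex $p$ to vertex $p'$ with shift $s$ and net reward $r(x)$ becomes the move with shift $s+D(p'-p)$ and reward $r(x-Dp)$.

Every walk in the graph yields a quadratic walk with the same reward.
Conversely, consider a quadratic walk of length $K$ with reward above $-1$.
No move earns more than $8W^2$, so each move is taken within distance $R$ of $Dp$, where $p$ is the source of its edge.
It then ends at distance less than $D-R$ from $Dp'$.
Hence the edge of the next move has source $p'$, and the walk comes from a walk in the graph.
With Lemma~\ref{lem:graph} we obtain:

\begin{proposition}\label{prop:walk}
From $(W,\xin)$ one can compute $m$ moves and an integer $K$ in polynomial time such that the following holds.
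For a yes-instance, some closed walk of length $K$ from $0$ has reward at least $1$.
For a no-instance, every walk of length $K$ from any real start has reward at most $-1$.
\end{proposition}

\section{Hardness of the joint spectral radius in dimension two}\label{sec:jsr}

Take the moves and the horizon $K$ of Proposition~\ref{prop:walk}.
Let $U\ge10$ be an integer of polynomial bit length that bounds $m$, $K$ and all of $|s_i|,|g_i|,|z_i|,w_i,1/w_i$.
Set $\varepsilon=U^{-a}$, where the integer $a$ is a sufficiently large absolute constant.
We write $\Os(t)$ for a number, or a matrix with entries, of absolute value at most $U^ct$, where $c$ is an absolute constant \emph{that does not depend on $a$}.
Only finitely many such estimates occur in this and the next section, and $a$ is chosen after all of them.

\subsection{From quadratic to linear rewards}

Matrices act linearly, so we first remove the squares.
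We do this by letting move $i$ pull the position slightly towards $z_i$.
Define the affine functions
\begin{align*}
f_i(y)&=y+s_i-\varepsilon w_i(y-z_i),\\
\ell_i(y)&=\varepsilon g_i-s_iy-\tfrac12s_i^2+\varepsilon w_i(z_i+s_i)(y-z_i).
\end{align*}
Expanding $f_i(y)^2$ gives the exact identity
\begin{equation}\label{eq:energy}
\ell_i(y)+\tfrac12\bigl(f_i(y)^2-y^2\bigr)=\varepsilon\,\tilde r_i(y),
\qquad\text{where }\ \tilde r_i(y)=g_i-w_i\bigl(1-\tfrac12\varepsilon w_i\bigr)(y-z_i)^2 .
\end{equation}
Up to a telescoping term, the linear reward $\ell_i$ is thus close to $\varepsilon r_i$.

For a word $\sigma$ and a start $y_0$, let $y_t=f_{\sigma_t}(y_{t-1})$ and $L_\sigma(y_0)=\sum_t\ell_{\sigma_t}(y_{t-1})$.
Each $f_i$ has slope $1-\varepsilon w_i\in[0,1-\varepsilon/U]$, and $|f_i(0)|\le2U$.
It follows that $f_i$ maps $[-Y,Y]$ into its interior, where $Y=4U^2/\varepsilon$.

\begin{lemma}\label{lem:linear}
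For a yes-instance there is $\sigma\in[m]^K$ such that $L_\sigma(0)\ge\varepsilon/2$ and $\liminf_{j\to\infty}L_{\sigma^j}(0)/j\ge\varepsilon/2$.
For a no-instance, $L_\sigma(0)\le-j\varepsilon/2$ holds for all $j\ge1$ and $\sigma\in[m]^{jK}$.
\end{lemma}

\begin{proof}
Let $\sigma\in[m]^K$ and write $\tilde r_\sigma(y_0)=\sum_t\tilde r_{\sigma_t}(y_{t-1})$.
Summing~\eqref{eq:energy} gives
\begin{equation}\label{eq:sum}
L_\sigma(y_0)=\varepsilon\,\tilde r_\sigma(y_0)+\tfrac12(y_0^2-y_K^2).
\end{equation}
If $|y_0|\ge U^2$, the first move is so expensive that
\begin{equation}\label{eq:far}
\max\{r_\sigma(y_0),\tilde r_\sigma(y_0)\}\le U^2-\frac{(U^2-U)^2}{2U}\le-1 .
\end{equation}
If $|y_0|\le U^2+1$, then $|y_t|\le3U^2$ for $t\le K$, because $|f_i(y)|\le\max\{|y|,U\}+U$.
Comparing with the quadratic walk $(x_t)$ from $x_0=y_0$, we then get
\begin{equation}\label{eq:near}
y_t=x_t+\Os(\varepsilon)\quad(t\le K)\qquad\text{and}\qquad\tilde r_\sigma(y_0)=r_\sigma(y_0)+\Os(\varepsilon).
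\end{equation}

For a no-instance, \eqref{eq:far} and~\eqref{eq:near} give $\tilde r_\sigma(y_0)\le-1/2$ for every real $y_0$.
Cut a word of length $jK$ into $j$ pieces and add up~\eqref{eq:sum}.
The quadratic terms telescope to $-y_{jK}^2/2\le0$, which proves the claim.

For a yes-instance, let $\sigma$ be the word of the closed walk from Proposition~\ref{prop:walk}.
Starting in $0$ we have $y_K=\Os(\varepsilon)$, and so $L_\sigma(0)\ge\varepsilon-\Os(\varepsilon^2)\ge\varepsilon/2$.

When $\sigma$ is repeated, the small pulls accumulate.
To control them, let $x^*$ maximise the strictly concave function $r_\sigma$.
Then $r_\sigma(x^*)\ge1$, and $|x^*|<U^2$ by~\eqref{eq:far}.
The derivative of $r_\sigma$ vanishes at $x^*$, which means that $\sum_tw_{\sigma_t}(x_{t-1}-z_{\sigma_t})=0$ for the walk from $x^*$.
The shifts in $\sigma$ sum to zero.
For $y_0=x^*$, estimate~\eqref{eq:near} therefore yields
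\[
y_K-y_0=-\varepsilon\sum_{t=1}^Kw_{\sigma_t}(y_{t-1}-z_{\sigma_t})=\Os(\varepsilon^2).
\]
The map $y_0\mapsto y_K$ is affine with slope in $[0,1-\varepsilon/U]$.
Its fixed point is hence $y^*=x^*+\Os(\varepsilon)$, and $r_\sigma(y^*)\ge1-\Os(\varepsilon)$.
By~\eqref{eq:sum} and~\eqref{eq:near} we have $L_\sigma(y^*)\ge\varepsilon/2$, and thus $L_{\sigma^j}(y^*)\ge j\varepsilon/2$.
Finally, the trajectories from $0$ and from $y^*$ approach each other geometrically.
So $L_{\sigma^j}(0)-L_{\sigma^j}(y^*)$ is bounded independently of $j$.
\end{proof}

This system has a direct probabilistic meaning.
In a \emph{blind} Markov decision process the controller chooses a sequence of actions without observing the state.
The long-run average value of such processes cannot be approximated in general~\cite{MHC03}, but it can under mixing assumptions~\cite{CLSZ26}.
Take the two states $y\in\{-Y,Y\}$ with the uniform initial distribution.
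Let action $i$ in state $y$ give reward $\ell_i(y)$ and lead to state $Y$ with probability $(Y+f_i(y))/(2Y)$.
The expected state then evolves by the maps $f_i$, and the expected reward of $\sigma$ is $L_\sigma(0)$.
By Lemma~\ref{lem:linear} the optimal long-run average of the expected rewards is at least $\varepsilon/(2K)$ for a yes-instance and at most $-\varepsilon/(2K)$ for a no-instance.

\begin{corollary}
The gap problem for the long-run average value is PSPACE-hard for blind Markov decision processes with two states, $m$ actions and positive transition probabilities.
\end{corollary}

\subsection{From linear rewards to positive matrices}

We represent the position $y$ by the direction of the row vector $(1,\alpha y)$, for a very small $\alpha$.
Let $\ell_i'$ be the slope of $\ell_i$.
Choose an integer $C\ge U/\varepsilon$ that bounds all $|\ell_i'|$, as well as all $|f_i|$ and $|\ell_i|$ on $[-Y-1,Y+1]$.
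Then choose a rational $\alpha>0$ and define $\theta$ by
\begin{equation}\label{eq:alpha}
\alpha\le\varepsilon^2,\qquad 3\alpha^2C^4\le\frac{\varepsilon}{4K},\qquad\theta=\frac{\alpha^2\varepsilon}{4K}.
\end{equation}
All these numbers can be taken of polynomial bit length.
For either sign, put
\[
B_i^\pm=\begin{pmatrix}1\pm\alpha^2\ell_i(0)&\alpha f_i(0)\\ \pm\alpha\ell_i'&1-\varepsilon w_i\end{pmatrix},
\qquad
A_i^\pm=JB_i^\pm J^{-1},
\qquad\text{where }J=\begin{pmatrix}1&1\\1&-1\end{pmatrix}.
\]
These matrices satisfy
\begin{equation}\label{eq:action}
(1,\ \alpha y)\,B_i^\pm=\bigl(1\pm\alpha^2\ell_i(y),\ \alpha f_i(y)\bigr).
\end{equation}
The numbers $\ell_i(0)$, $\ell_i'$ and $f_i(0)$ are $\Os(1)$.
Hence $B_i^\pm=\operatorname{diag}(1,1-\varepsilon w_i)+\Os(\varepsilon^2)$, and
\begin{equation}\label{eq:nearid}
A_i^\pm=I+\tfrac12\varepsilon w_i(X-I)+\Os(\varepsilon^2).
\end{equation}
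As $1/U\le w_i\le U$, the matrices $A_i^\pm$ are positive.

\begin{lemma}\label{lem:matrix}
For every $k$ and every $\sigma\in[m]^k$ we have $\bigl|\ln(\iota A_\sigma^\pm\one)\mp\alpha^2L_\sigma(0)\bigr|\le k\theta$.
\end{lemma}

\begin{proof}
The first row of $J^{-1}$ is $\iota$ and the first column of $J$ is $\one$.
So $\iota A^\pm_\sigma\one$ is the upper left entry of $B^\pm_\sigma$.
By~\eqref{eq:action} it equals
\[
\prod_{t=1}^k\bigl(1\pm\alpha^2\ell_{\sigma_t}(\hat y_{t-1})\bigr),
\qquad\text{where }\ \hat y_0=0\ \text{ and }\ \hat y_t=\frac{f_{\sigma_t}(\hat y_{t-1})}{1\pm\alpha^2\ell_{\sigma_t}(\hat y_{t-1})}.
\]
Let $(y_t)$ be the trajectory from $y_0=0$, which stays in $[-Y,Y]$.
We show by induction that $|\hat y_t-y_t|\le2\alpha^2C^3$.
If this holds for $t-1$, then $|\hat y_{t-1}|\le Y+1$.
The denominator above then differs from $1$ by at most $\alpha^2C\le1/2$, and
\[
|\hat y_t-y_t|\le(1-1/C)\,|\hat y_{t-1}-y_{t-1}|+2\alpha^2C^2\le2\alpha^2C^3 .
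\]
Now use $|\ln(1+x)-x|\le x^2$ for $|x|\le1/2$.
The logarithm of the $t$-th factor differs from $\pm\alpha^2\ell_{\sigma_t}(y_{t-1})$ by at most $\alpha^4C^2+2\alpha^4C^4$, which is at most $\theta$ by~\eqref{eq:alpha}.
\end{proof}

Let $\Sigma^\pm=\{A_1^\pm,\dots,A_m^\pm\}$.
For a positive matrix $A$, the number $\iota A\one$ is half of its entrywise $1$-norm, so it may replace the norm in the definitions of $\rho$ and $\check\rho$.
Note that $\alpha^2\varepsilon/2=2K\theta$.
Applying Lemmas~\ref{lem:linear} and~\ref{lem:matrix} to words of length $jK$ gives
\begin{align*}
\text{for a yes-instance:}\qquad&\rho(\Sigma^+)\ge e^{\theta}\quad\text{and}\quad\check\rho(\Sigma^-)\le e^{-\theta},\\
\text{for a no-instance:}\qquad&\rho(\Sigma^+)\le e^{-\theta}\quad\text{and}\quad\check\rho(\Sigma^-)\ge e^{\theta}.
\end{align*}
Taking $\delta=\theta/2$, and using that PSPACE is closed under complement, we have proved:

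\begin{theorem}\label{thm:jsr}
There is a constant $m$ such that the gap problems for the joint and the lower spectral radius, with the gap in binary, are PSPACE-hard for sets of at most $m$ positive rational $2\times2$ matrices.
In particular, deciding $\rho(\Sigma)<1$ and deciding $\rho(\Sigma)\le1$ are PSPACE-hard for such sets.
\end{theorem}

Ahmadi and Jungers~\cite{AJ16} proved unconditional size lower bounds for specific classes of Lyapunov functions in the plane.
Theorem~\ref{thm:jsr} gives a conditional bound for certificates of every kind.

\begin{corollary}
Unless $\mathrm{NP}=\mathrm{PSPACE}$, neither the stable nor the unstable sets of at most $m$ positive rational $2\times2$ matrices all have certificates of polynomial size that can be checked in polynomial time.
\end{corollary}

\section{Hardness of the witness problem for periodic DTMCs}\label{sec:witness}

We return to Markov chains that repeat a single block.

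\begin{definition}[Periodic witness problem]
A \emph{block} consists of a finite set $Z$, a distribution on $Z$, and nonnegative rational $Z\times Z$ matrices $P_{\mathrm{in}}$ and $P_{\mathrm{out}}$ whose sum is substochastic.
The DTMC $\M_N$ consists of $N$ copies of $Z$ and the state $\goal$, and starts in the first copy with the given distribution.
Transitions inside a copy are given by $P_{\mathrm{in}}$, and transitions to the next copy by $P_{\mathrm{out}}$.
In the last copy, the latter lead to $\goal$.
The \emph{periodic witness problem} is the witness problem for $\M_N$, where the input consists of the block and of $N,k,\lambda$ in binary.
Its \emph{gap version} is the gap problem for the largest probability achieved by a subsystem with at most $k$ states.
\end{definition}

\subsection{Structure of the reduction}

Write $A_i=A_i^+$. By Lemmas~\ref{lem:linear} and~\ref{lem:matrix},
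\begin{equation}\label{eq:finite}
\max_{\sigma\in[m]^K}\iota A_\sigma\one\quad\text{is at least $e^{\theta}$ for a yes-instance and at most $e^{-\theta}$ for a no-instance.}
\end{equation}
The block will have two parallel tracks that carry almost all of the probability, and one optional detour for each matrix $A_i$.
A detour has two states.
To make it wasteful to keep only one of them, we join them by a cycle, as in the $\gamma$-cycles of~\cite{JPB21}.
There the cycle has probability close to one.
Here it must have small probability, since our matrices hardly mix the two tracks.

Put $\mu=U\varepsilon$ and $\gamma=1/(16U^2)$, and define
\[
\Delta_i=(1-\mu)A_i-(1-2\mu)I,\qquad F_i=\frac1{2\mu}(I-\gamma X)\,\Delta_i .
\]
By~\eqref{eq:nearid} we have $\Delta_i=\mu I+\frac12\varepsilon w_i(X-I)+\Os(\varepsilon^2)$.
The entries of $\Delta_i$ therefore lie in $[\varepsilon/(4U),2\mu]$, and its row sums are $\mu+\Os(\varepsilon^2)$.
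Since $2\mu\gamma<\varepsilon/(4U)$, the matrix $F_i$ is positive.
Its row sums are $(1-\gamma)/2+\Os(\varepsilon)$, which is less than $1-\gamma$.

The block consists of $m$ \emph{stages}.
Stage $i$ has \emph{track states} $t_{i,1},t_{i,2}$ and \emph{detour states} $d_{i,1},d_{i,2}$.
For $j,j'\in\{1,2\}$ the transitions are
\[
t_{i,j}\xrightarrow{\,1-2\mu\,}t_{i+1,j},\qquad
t_{i,j}\xrightarrow{\,2\mu\,}d_{i,j},\qquad
d_{i,j}\xrightarrow{\,\gamma\,}d_{i,3-j},\qquad
d_{i,j}\xrightarrow{\,(F_i)_{jj'}\,}t_{i+1,j'},
\]
where $t_{m+1,j}$ stands for $t_{1,j}$ in the next copy.
The initial distribution is $\iota$ on $t_{1,1},t_{1,2}$.
The graph of the block does not depend on the instance.
The stages and $\{\goal\}$ form a directed path partition of width four.
We set
\[
N=K,\qquad k=2mK+2K+1,\qquad\lambda_0=(1-2\mu)^{(m-1)K}(1-\mu)^K .
\]
The bound $k$ allows for $\goal$, all track states and $K$ complete detours.
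Note that
\begin{equation}\label{eq:lambda}
\lambda_0=1-2\mu mK+\mu K+\Os(\varepsilon^2)\ \ge\ 9/10 .
\end{equation}

\subsection{Good and bad subsystems}

Call a subsystem \emph{good} if it consists of $\goal$, all track states and exactly $K$ complete detours.
All other subsystems with at most $k$ states are \emph{bad}.

\begin{lemma}\label{lem:good}
The probabilities with which good subsystems reach $\goal$ are exactly the numbers $\lambda_0\cdot\iota A_\sigma\one$ with $\sigma\in[m]^K$.
A bad subsystem reaches $\goal$ with probability at most $\lambda_0-\gamma\mu/2$.
\end{lemma}

\begin{proof}
Each of the two paths that stay on one track has probability $\frac12(1-2\mu)^{mK}\ge1/4$.
A subsystem that omits $\goal$ or a track state thus has probability at most $3/4$, which is below the claimed bound.

Suppose that all these states are present.
The probabilities of passing from the track states of one stage to those of the next form a matrix $(1-2\mu)I+E$.
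There are three cases.
\begin{itemize}
\item If no detour state of the stage is present, then $E=0$.
\item If both are present, then $E=2\mu(I-\gamma X)^{-1}F_i=\Delta_i$. The matrix of the stage is $(1-\mu)A_i$, and $\iota E\one=\mu+\Os(\varepsilon^2)$.
\item If only $d_{i,j}$ is present, then row $j$ of $E$ is row $j$ of $2\mu F_i$ and the other row is zero. So $\iota E\one=(1-\gamma)\mu/2+\Os(\varepsilon^2)$.
\end{itemize}
The probability of reaching $\goal$ is the product of $\iota$, these $mK$ matrices, and $\one$.
For a good subsystem this is $\lambda_0\cdot\iota A_\sigma\one$, where $\sigma$ lists the selected detours in order.
Every $\sigma\in[m]^K$ occurs, since one can select detour $\sigma_t$ in copy $t$.

Now consider a bad subsystem with $p$ complete detours.
Then $p<K$, and at most $2(K-p)$ stages have exactly one detour state.
There are $mK\le U^2$ matrices, each of the form $I+\Os(\varepsilon)$.
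Expanding their product to first order bounds the probability by
\[
1-2\mu mK+\mu p+(1-\gamma)\mu(K-p)+\Os(\varepsilon^2).
\]
By~\eqref{eq:lambda} this is at most $\lambda_0-\gamma\mu+\Os(\varepsilon^2)$.
As $\gamma\mu=\varepsilon/(16U)$, the claim follows.
\end{proof}

We have $\theta\le\gamma\mu/2$.
By~\eqref{eq:finite} and Lemma~\ref{lem:good}, the best subsystem with at most $k$ states has probability at least $\lambda_0+\theta/4$ for a yes-instance and at most $\lambda_0-\theta/4$ for a no-instance.
The number $\lambda_0$ may have exponentially many digits, but repeated squaring with rounding finds in polynomial time a rational $\lambda$ with $|\lambda-\lambda_0|\le\theta/8$.
With the gap $\delta=\theta/8$ we obtain:

\begin{theorem}\label{thm:witness}
The periodic witness problem and its gap version, with all numbers in binary, are PSPACE-hard.
This holds for one fixed block graph whose chains $\M_N$ have directed path-partition width at most four.
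\end{theorem}

\section{Polynomial-space algorithms for the gap problems}\label{sec:upper}

The algorithms in this section guess an exponentially long product one factor at a time and store only a rounded version of it.
Savitch's theorem~\cite{Savitch70} makes them deterministic.

For matrices with entries of both signs, we need to bound the amplification of rounding errors.
We use two classical facts.
For every $r>\rho(\Sigma)$ there is a vector norm in which all matrices of $\Sigma$ have operator norm at most $r$~\cite{RS60}.
Every norm on $\mathbb R^2$ is within a factor $\sqrt2$ of a norm whose unit ball is an ellipse~\cite{John48}.
Combining these two facts is a standard device in this area (see~\cite{Jungers09}).

\begin{lemma}\label{lem:bounded}
Let $\Sigma$ consist of real $2\times2$ matrices of norm at most $M$, where $M\ge1$, and let $0<\delta<1$.
If $\rho(\Sigma)\le1-\delta$, then every product over $\Sigma$ has norm at most $100M/\delta^2$.
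\end{lemma}

\begin{proof}
Put $r=1-\delta/2$.
There is an ellipse norm in which every product $P$ of length $k$ has operator norm at most $\sqrt2r^k$.
Use the orthonormal basis given by the axes of the ellipse.
Rescaling the axes does not change diagonal entries, so $|P_{11}|,|P_{22}|\le\sqrt2r^k$.

Let $\beta_kr^k$ be the largest absolute value of an off-diagonal entry of a product of length $k$.
Then $\beta_1\le2M$.
The formula $(PP')_{12}=P_{11}P'_{12}+P_{12}P'_{22}$ and its mirror image give $\beta_{k+l}\le\sqrt2(\beta_k+\beta_l)$.
Splitting products in the middle yields
\[\beta_k\le2M(2\sqrt2)^{\lceil\log_2k\rceil}\le6Mk^2.\]
Hence $\|P\|\le12Mk^2e^{-k\delta/2}\le96M/\delta^2$.
\end{proof}

\begin{proposition}\label{prop:upper}
The following are in PSPACE:
\emph{(1)} the gap problem for $\rho$ on finite sets of rational $2\times2$ matrices,
\emph{(2)} the gap problem for $\check\rho$ on finite sets of positive rational $2\times2$ matrices, and
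\emph{(3)} the gap version of the periodic witness problem.
\end{proposition}

\begin{proof}
(1) Let $M\ge1$ be a rational bound on the norms, $\Lambda=100M/\delta^2$ and $H=\lceil10\Lambda/\delta\rceil$.
Guess a product of length at most $H$.
After each multiplication, round the result with an error of norm at most $1/(10H)$.
Accept as soon as some entry exceeds $2\Lambda$ in absolute value.
This uses polynomial space.

The accumulated error is a sum of at most $H$ rounding errors, each multiplied by a shorter product.
If $\rho(\Sigma)\le1-\delta$, then by Lemma~\ref{lem:bounded} all products have norm at most $\Lambda$, the error is at most $\Lambda/10$, and no guess is accepted.
If $\rho(\Sigma)\ge1+\delta$, then some product of length $H$ has norm above $10\Lambda$.
For a shortest product of norm above $10\Lambda$, the error is at most $\Lambda$.
Its rounded version has an entry of absolute value above $4\Lambda$, so this guess is accepted.

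(2) Let $2c$ be the ratio of the smallest to the largest entry occurring in $\Sigma$, and write $|P|$ for the sum of the entries of $P$.
Each row sum of a nonempty product $P'$ is at least $c|P'|$.
Hence $c|P||P'|\le|PP'|\le|P||P'|$.
If $b_H$ is the minimum of $|P|$ over products of length $H$, it follows that $c\,b_H\le\check\rho(\Sigma)^H\le b_H$.
For $H=\lceil8/(c\delta)\rceil$, the two cases of the promise give $b_H\le1/8$ and $b_H\ge1$.
Guess a product of length $H$ and evaluate it in floating-point arithmetic, rounding each entry up by a factor of at most $1+1/(2H)$ in each step.
There is no cancellation, so the result is correct within a factor of two.
Mantissas and exponents have polynomial length.

(3) Guess the retained states copy by copy and count them.
For each copy, solve a linear system to obtain the substochastic matrix of probabilities of leaving it towards each state of the next copy.
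Multiply the current subdistribution by this matrix and round its entries down to multiples of $\delta/(N|Z|)$.
Substochastic matrices do not increase the $1$-norm of a row vector, so the total loss is at most $\delta$.
Accept if at most $k$ states were retained, including $\goal$, and the computed probability is at least $\lambda$.
\end{proof}

Combining this with Theorems~\ref{thm:jsr} and~\ref{thm:witness} gives:

\begin{theorem}
With the gap given in binary, the three problems of Proposition~\ref{prop:upper} are PSPACE-complete.
The first two remain so for a fixed number of positive matrices, and the third for a fixed block graph.
\end{theorem}

\section{Conclusion}

We have determined the complexity of approximating the joint spectral radius in the smallest nontrivial dimension, when the accuracy is given in binary.
The problem is PSPACE-complete even if the input is a list of constant length of positive $2\times2$ matrices.
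The reason is that the direction of a vector can store the tape of a machine, while small changes in its length check every step.
The same mechanism makes minimal witnesses PSPACE-hard to find in narrow Markov chains given by one block and a binary repetition count.

The hard instances have exponentially small gaps and exponentially long horizons.
They do not exclude running times polynomial in $1/\delta$, or in the number $N$ of copies of a fixed block.
Our constant $m$ comes from a machine for a PSPACE-complete language and is large, so the complexity for a \emph{pair} of $2\times2$ matrices remains open.
Finally, the upper bounds apply only to the gap problems.
We do not settle whether the exact question $\rho(\Sigma)<1$ is decidable in dimension two.

\end{document}
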